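\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{note}{Note}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{Exact Null Controllability of Conformable Semi-Linear Systems without Uniqueness: When Does One Control Steer Every Solution?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider non-autonomous conformable semi-linear systems in Hilbert spaces whose nonlinearity is not Lipschitz. Fixed point arguments give a control under which \emph{some} mild solution vanishes at the final time. We ask when there is a control under which \emph{every} mild solution does. For every evolution operator on an infinite-dimensional space and every $\beta<1/2$, we construct a small $\beta$-H\"older nonlinearity for which the Cauchy problem admits no such control, whatever the initial state. Conversely, let the linear part be self-adjoint and parabolic, the control operator onto, the deviating argument bi-Lipschitz, and the nonlocal term a map with small Lipschitz constant that ignores an initial interval. If the modes on which the nonlinearity depends have counting function $O(\lambda^\theta)$, such a control exists whenever $1-\frac{1}{(1+\theta)(2+\theta)}<\beta<1$. Thus $1/2$ is the critical exponent for the fully controlled heat equation with nonlinearities depending on finitely many modes. If the growth of the spectrum is unrestricted, a concave modulus of continuity guarantees such a control for all fully controlled Cauchy problems if and only if it satisfies Osgood's condition.
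\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper concerns the null controllability, in a real Hilbert space $Z$, of the system
\begin{equation}
\left.
\begin{array}{l}
(T_\alpha x)(t)+A(t)x(t)=Bu(t)+F(t,x(b(t))),\quad 0<\zeta\le t\le t_2,\\[2pt]
x(\zeta)+g(x)=x_0,
\end{array}
\right\}
\tag{P}\label{P}
\end{equation}
where
\begin{itemize}
\item $T_\alpha$ is the conformable derivative of order $\alpha\in(0,1]$;
\item the operators $-A(t)$ generate an evolution operator $\Psi(t,s)$, and $M=\sup\|\Psi(t,s)\|$;
\item the control $u$ takes values in a Hilbert space $U$, and $B:U\to Z$ is bounded and linear;
\item $F$ is measurable in time and continuous in the state;
\item $b:[\zeta,t_2]\to[\zeta,t_2]$ and $g:C([\zeta,t_2];Z)\to Z$ are continuous.
\end{itemize}

Nonlocal initial conditions were studied by Byszewski \cite{By} and by Deng \cite{De}, whose model is
\begin{equation}\label{deng}
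g(x)=\sum_{i=1}^q c_i\,x(t_i'),\qquad \zeta<t_1'<\dots<t_q'<t_2 .
\end{equation}
The assumption that $g$ ignores an initial time interval appears in Liang, Liu and Xiao \cite{LLX}. Dauer and Mahmudov \cite{DM} developed a fixed point method for exact null controllability. Fu and Zhang \cite{FZ} applied it to non-autonomous nonlocal problems, and Jha and George \cite{JG} to \eqref{P}. Its attraction is that it asks for continuity and growth bounds in place of Lipschitz conditions. See also \cite{Za} for another controllability result of this kind.

The method leaves a basic question unanswered. Schauder's theorem produces a control $u$ and one solution $x$ with $x(t_2)=0$. Without a Lipschitz condition the same control may have other solutions, and whoever applies it cannot choose among them. We say that $u$ \emph{steers $x_0$ to zero} if \eqref{P} has a mild solution and all its mild solutions vanish at $t_2$. Only then does the requirement $x(t_2,u)=0$ of \cite{JG} hold without a choice of solution. How far can the Lipschitz condition be weakened if such a control is to exist? We prove three results.

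\begin{enumerate}
\item \emph{A control can create uniqueness} (Theorem \ref{thm:pos}). Let $A(t)$ be a self-adjoint parabolic family with compact resolvent, $B$ onto, and $b$ bi-Lipschitz. Let $g$ ignore an initial interval and have Lipschitz constant less than $1/M$. Suppose that $F$ is globally $\beta$-H\"older in the state, and that the modes on which it depends have counting function $O(\lambda^\theta)$. If
\begin{equation}\label{betatheta}
\beta_\theta:=1-\frac1{(1+\theta)(2+\theta)}<\beta<1,
\end{equation}
then every $x_0$ is steered to zero by a bounded control. No smallness of $F$ is needed. For finitely many modes the condition is $\beta>1/2$.

\item \emph{Below the exponent $1/2$ every control can fail} (Theorem \ref{thm:neg}). Let $\dim Z=\infty$ and $b(t)=t$, and let $g$ be zero or of the form \eqref{deng}. For every evolution operator and every $\beta<1/2$ there is an arbitrarily small $\beta$-H\"older $F$ of finite rank such that no integrable control steers any initial state to zero, even if $B=I$.

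\item \emph{Without a bound on the counting function, Osgood's condition is necessary and sufficient} (Theorem \ref{thm:osg}). Take $B$ onto, $b(t)=t$ and $g=0$. A concave modulus of continuity $\omega$ for $F$ guarantees a steering control for all self-adjoint parabolic families with compact resolvent if and only if $\int_0^1dr/\omega(r)=\infty$.
\end{enumerate}

The closest earlier work is on regularization by noise. Following Davie \cite{Da}, Catellier and Gubinelli \cite{CG} proved path-by-path uniqueness for ordinary differential equations with a $\beta$-H\"older field and an added fractional Brownian motion of index $H$, when $\beta>1-1/(2H)$; see also \cite{GG}. Gerencs\'er \cite{Ge} proved strong uniqueness under the same condition for non-integer $H>1$. Hilbert space results for Wiener noise include \cite{DF,Wr,ABGS}, and smoothing a nonlinearity by an oscillating input is known in control as dither \cite{ZS}. Our first theorem uses the averaging and dyadic summation ideas of this literature, and its finite-dimensional Cauchy case should be regarded as a variant of those results. What it adds is uniqueness among all mild solutions in infinite dimensions, with a bounded forcing, a prescribed final state and non-causal terms.

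In the negative direction, Hess-Childs and Rowan \cite{HR} construct a random planar field from shear flows. For each fixed $C^H$ path with $H\le1$ and $0\le\beta<1-1/(2H)$, it almost surely gives non-uniqueness. The exceptional null set depends on the path, so this does not rule out a control designed for the field. We need one field that defeats all paths at once. Proposition \ref{prop:ode} provides it, for all $0<\beta<1-1/(2H)$, in sufficiently high dimension.

We do not decide the endpoint $\beta=1/2$, the critical exponent in a fixed finite dimension, or the range $1/2\le\beta\le\beta_\theta$ when $\theta>0$.

Section \ref{sec:prelim} collects the preliminaries. Section \ref{sec:main} contains an estimate for the evolution operator and the three theorems. Section \ref{sec:app} applies them to the heat equation considered in \cite{JG}.

\section{Preliminaries}\label{sec:prelim}

\begin{definition}[Conformable derivative \cite{Kh}]
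For $t>0$,
\[
(T_\alpha x)(t)=\lim_{\eps\to0}\frac{x(t+\eps t^{1-\alpha})-x(t)}{\eps}=t^{1-\alpha}x'(t).
\]
\end{definition}

\begin{definition}[Mild solution]
An \emph{evolution operator} is a strongly continuous family of bounded operators $\Psi(t,s)$, $\zeta\le s\le t\le t_2$, with $\Psi(t,t)=I$ and $\Psi(t,s)\Psi(s,r)=\Psi(t,r)$. Given $u\in L^1(\zeta,t_2;U)$, a \emph{mild solution} of \eqref{P} is a function $x\in C([\zeta,t_2];Z)$ such that
\[
x(t)=\Psi(t,\zeta)[x_0-g(x)]+\int_\zeta^t\Psi(t,s)\big[Bu(s)+F(s,x(b(s)))\big]\frac{ds}{s^{1-\alpha}} .
\]
\end{definition}

\begin{note}
The map $t\mapsto(t^\alpha-\zeta^\alpha)/(t_2^\alpha-\zeta^\alpha)$ is a smooth diffeomorphism of $[\zeta,t_2]$ onto $[0,1]$. It turns \eqref{P} into a system of the same form with $\alpha=1$, in which $A$, $B$ and $F$ are multiplied by $(t_2^\alpha-\zeta^\alpha)/\alpha$. Our hypotheses and conclusions are invariant under this change. \emph{Until the end of Section \ref{sec:main} we therefore take $\alpha=1$ and work on $[0,1]$.}
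\end{note}

\begin{theorem}[Hoeffding's inequality in Hilbert space {\cite[Theorem 3.5]{Pi}}]\label{thm:hoeff}
Let $Y_1,\dots,Y_m$ be independent random vectors in a separable Hilbert space, with mean zero and $\|Y_i\|\le c$. Then for all $s>0$,
\[
\mathbb P\big(\|Y_1+\dots+Y_m\|>c\sqrt{2ms}\,\big)\le2e^{-s}.
\]
\end{theorem}

We write $\D_l$ for the family of intervals $[i2^{-l},(i+1)2^{-l}]$, $0\le i<2^l$. For a compact interval $I$, the \emph{tent function} $\phi_I$ equals $1$ at the midpoint, is affine on each half, and vanishes outside the interior of $I$. Thus
\begin{equation}\label{tent}
\int_I\phi_I^{\,a}\,dt=\frac{|I|}{1+a},\qquad a>-1 .
\end{equation}
On $\R^n$, $|\cdot|$ is the Euclidean norm, $|\cdot|_\infty$ is the maximum norm, and $(e_j)$ is the standard basis. The constant $C$ may change from line to line.

\section{Existence and Non-Existence of Steering Controls}\label{sec:main}

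\begin{definition}
System \eqref{P} is \emph{weakly null controllable} if for every $x_0$ there are $u\in L^2(0,1;U)$ and a mild solution with $x(1)=0$. It is \emph{strongly null controllable} if for every $x_0$ there is $u\in L^2(0,1;U)$ that steers $x_0$ to zero, that is, a mild solution exists and every mild solution satisfies $x(1)=0$.
\end{definition}

\begin{remark}\label{rem:weak}
Let $B$ be onto, with bounded right inverse $B^\dagger$. Let $F$ be bounded, and let $g(x)$ depend only on $x|_{[\delta,1]}$ for some $\delta\in(0,1)$. Then \eqref{P} is weakly null controllable. Indeed, with $\xi=x_0-g(0)$, the function $\gamma(t)=(1-t/\delta)_+\Psi(t,0)\xi$ is a mild solution for the control
\[
u(t)=-B^\dagger\big[\delta^{-1}\mathbf 1_{[0,\delta]}(t)\Psi(t,0)\xi+F(t,\gamma(b(t)))\big].
\]
\end{remark}

\subsection{Evolution Operator}

Our first hypothesis is the self-adjoint case of the parabolicity conditions in \cite{JG}, up to a shift of the spectrum.
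\begin{itemize}
\item[$(H_1)$] The operators $A(t)$ are self-adjoint on a common domain $D_A$, and $A(t)+c\ge1$ for a constant $c$. The operator $A_0=A(0)+c$ has compact inverse, and $t\mapsto A(t)A_0^{-1}$ is H\"older continuous in operator norm.
\end{itemize}
We denote by $E_\lambda$ the spectral projection of $A_0$ for the interval $[0,\lambda]$.

By the theorem of Sobolevskii and Tanabe \cite[Chapter 5, Theorem 6.1]{Pa}, $(H_1)$ gives an evolution operator such that, for $s<t$, $\Psi(t,s)Z\subset D_A$, $\partial_t\Psi(t,s)=-A(t)\Psi(t,s)$, and
\begin{equation}\label{par1}
\|A_0\Psi(t,s)\|\le\frac C{t-s},\qquad \partial_s\Psi(t,s)v=\Psi(t,s)A(s)v\quad(v\in D_A).
\end{equation}
The family $A(1-\cdot)$ also satisfies the hypotheses of that theorem; let $\widetilde\Psi$ be its evolution operator. The function $\tau\mapsto\langle\Psi(\tau,s)v,\widetilde\Psi(1-\tau,1-t)v'\rangle$ has derivative zero, so $\Psi(t,s)^*=\widetilde\Psi(1-s,1-t)$. Consequently
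\begin{equation}\label{par2}
\|\Psi(t,s)A(s)v\|\le\frac{C\|v\|}{t-s},\qquad v\in D_A .
\end{equation}

\begin{lemma}\label{lem:conv}
Assume $(H_1)$, and let $0<\mu<1$. For $h\in L^\infty(0,1;Z)$ put
\[
[h]_\mu=\sup_{s<t}\,(t-s)^{-\mu}\Big\|\int_s^th(r)\,dr\Big\|,
\]
and let $z(t)=\Psi(t,0)z(0)+\int_0^t\Psi(t,s)h(s)\,ds$. Then
\begin{equation}\label{conv1}
\|z\|_\infty\le M\|z(0)\|+C[h]_\mu .
\end{equation}
Moreover, for $0<\tau\le1$ and $0\le t\le t'\le\min\{t+\tau,1\}$,
\begin{equation}\label{conv2}
\|z(t')-E_{1/\tau}z(t)\|\le C\Big(\frac{\tau}{t+\tau}\|z(0)\|+\tau^\mu[h]_\mu\Big).
\end{equation}
The constant $C$ depends only on $A$ and $\mu$.
\end{lemma}

\begin{proof}
Put $Y(s)=\int_s^th$. If $h$ takes values in some $E_\lambda Z$, integration by parts gives
\[
\int_r^t\Psi(t,s)h(s)\,ds=\Psi(t,r)Y(r)+\int_r^t\Psi(t,s)A(s)Y(s)\,ds .
\]
By \eqref{par2},
\begin{equation}\label{conv3}
\Big\|\int_r^t\Psi(t,s)h(s)\,ds\Big\|\le C(t-r)^\mu[h]_\mu .
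\end{equation}
Since $[E_\lambda h]_\mu\le[h]_\mu$, letting $\lambda\to\infty$ extends this to all $h$. This proves \eqref{conv1}.

Let $\Delta$ be the expression in parentheses in \eqref{conv2}. We claim that $z(t)=v_1+v_2$ with $\|v_1\|+\tau\|A_0v_2\|\le C\Delta$. The term $\Psi(t,0)z(0)$ goes into $v_1$ if $t\le\tau$, and into $v_2$ otherwise. The integral over $[t-\tau,t]\cap[0,t]$ goes into $v_1$. The rest goes into $v_2$, and we cut it at those points $s_j=t-2^j\tau$, $j\ge0$, that are positive. In the piece ending at $s_j$, write $\Psi(t,s)=\Psi(t,s_j)\Psi(s_j,s)$. By \eqref{par1} and \eqref{conv3}, the image of this piece under $A_0$ has norm at most $C(2^j\tau)^{\mu-1}[h]_\mu$. Summing over $j$ proves the claim.

Now $\|(I-E_{1/\tau})v_2\|\le\tau\|A_0v_2\|$, and \eqref{par1} gives $\|(\Psi(t',t)-I)v_2\|\le C\tau\|A_0v_2\|$. Finally $\|z(t')-\Psi(t',t)z(t)\|\le C\tau^\mu[h]_\mu$ by \eqref{conv3}. These bounds give \eqref{conv2}.
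\end{proof}

\subsection{Existence of a steering control}

We add the following hypotheses.
\begin{itemize}
\item[$(H_2)$] The operator $B$ is onto.
\item[$(H_3)$] The function $F$ is measurable in $t$, $F(\cdot,0)$ is bounded, and
\[
\|F(t,x)-F(t,x')\|\le K\|\Pi(x-x')\|^\beta\qquad\text{for all }t,x,x'.
\]
Here $\Pi$ is the orthogonal projection onto the closed span of a set of eigenvectors of $A_0$, and for some $\theta\ge0$ we have $\dim(\Pi E_\lambda Z)\le C\lambda^\theta$ for all $\lambda\ge1$.
\item[$(H_4)$] There are $\delta\in(0,1)$ and $L_g<1/M$ such that
\[
\|g(x)-g(x')\|\le L_g\sup_{\delta\le t\le1}\|x(t)-x'(t)\| .
\]
\item[$(H_5)$] There is $L_b\ge1$ with $L_b^{-1}|t-s|\le|b(t)-b(s)|\le L_b|t-s|$.
\end{itemize}
In $(H_3)$ one may take $\Pi=I$ whenever $A_0$ obeys a polynomial Weyl bound. If $\Pi$ has finite rank, one may take $\theta=0$. The argument $b$ may be advanced, or even decreasing.

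\begin{theorem}\label{thm:pos}
Assume $(H_1)$--$(H_5)$, with $\beta_\theta<\beta<1$ as in \eqref{betatheta}. For every $x_0\in Z$ there is $u\in L^\infty(0,1;U)$ for which \eqref{P} has exactly one mild solution, and this solution satisfies $x(1)=0$. In particular, \eqref{P} is strongly null controllable.
\end{theorem}

We shall prescribe the trajectory and read off the control. The trajectory oscillates at all scales, so that time integrals of $F$ along it become Lipschitz under translations. Put $Z_l=\Pi E_{2^l}Z$.

\begin{lemma}\label{lem:avg}
Under the assumptions of Theorem \ref{thm:pos} there is $\mu\in(1/2,1)$, depending only on $\beta$ and $\theta$, with the following property. Let $G:[0,1]\times Z\to Z$ be measurable in $t$ and $\beta$-H\"older in $x$ uniformly in $t$, with $G(\cdot,0)$ bounded. Let $J_0\in\D_{l_0}$ and $R,\eps>0$. Then there is $w\in C([0,1];Z)$, vanishing outside the interior of $J_0$, such that:
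\begin{itemize}
\item[(i)] $w(t)=\int_0^t\Psi(t,s)f(s)\,ds$ for some $f\in L^\infty(0,1;Z)$;
\item[(ii)] for all $J\in\D_l$ with $J\subset J_0$, and all $v,v'\in Z_l$ of norm at most $R$,
\[
\Big\|\int_J\big[G(t,w(t)+v)-G(t,w(t)+v')\big]dt\Big\|\le\eps\,2^{-l\mu}\|v-v'\| .
\]
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{betatheta} we can choose $H>1+\theta/2$ such that $\nu=H(1-\beta)$ satisfies $\nu(1+\theta)<1/2$. Fix $\mu$ with $1/2<\mu<1-\nu(1+\theta)$. Let $\Lambda\ge1$ be a parameter, and put $\eta=\Lambda^{\beta-1}$. No constant in this proof depends on $\Lambda$.

\textbf{Step 1: a random path.}
For $k\ge l_0$ and $I\in\D_k$ with $I\subset J_0$, take independent standard Gaussian vectors $\xi_I$ in $Z_k$. Set
\[
w_k=\Lambda2^{-kH}\sum_{I\in\D_k,\,I\subset J_0}\phi_I\,\xi_I,\qquad W_k=\sum_{l_0\le j<k}w_j,\qquad w=\lim_{k\to\infty}W_k .
\]
The standard bound for Gaussian maxima gives
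\[
\E\big(\|w_k'\|_\infty+\|A_0w_k\|_\infty\big)\le3\Lambda2^{k(1-H)}\,\E\max_I\|\xi_I\|\le C\Lambda\sqrt{k+1}\;2^{k(1+\theta/2-H)} .
\]
This is summable, so almost surely $W_k$ and $f_k=W_k'+A(\cdot)W_k$ converge in $L^\infty$. Differentiating $\Psi(t,s)W_k(s)$ in $s$ shows that $W_k(t)=\int_0^t\Psi(t,s)f_k(s)\,ds$. Hence (i) holds almost surely.

\textbf{Step 2: smoothing.}
Define the deterministic functions
\[
G_k(t,x)=\E\,G\Big(t,x+\sum_{j\ge k}w_j(t)\Big).
\]
They satisfy the same H\"older bound as $G$, they converge uniformly to $G$, and
\begin{equation}\label{tower}
G_k(t,x)=\E\,G_{k+1}(t,x+w_k(t)).
\end{equation}
Let $t$ be interior to $I\in\D_k$, $I\subset J_0$, and put $\sigma=\Lambda2^{-kH}\phi_I(t)$. By \eqref{tower}, $G_k(t,\cdot)$ is smooth in the directions of $Z_k$. For $x\in Z$ and $e,v\in Z_k$ with $\|e\|=1$ we have
\begin{equation}\label{smooth}
\begin{gathered}
\|\partial_eG_k(t,x)\|\le C\sigma^{\beta-1},\\
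\|\partial_eG_k(t,x+v)-\partial_eG_k(t,x)\|\le C\sigma^{\beta-3/2}\|v\|^{1/2},
\end{gathered}
\end{equation}
with $C$ independent of $\dim Z_k$. To see this, let $V$ be the span of $e$ and $v$, and first average \eqref{tower} over the component of $\xi_I$ orthogonal to $V$. What remains is the convolution of a $\beta$-H\"older function with a Gaussian of variance $\sigma^2$ in at most two dimensions. Its first and second derivatives along $V$ are bounded by $C\sigma^{\beta-1}$ and $C\sigma^{\beta-2}$. The second line of \eqref{smooth} is the geometric mean of the two resulting bounds.

For $J\in\D_l$ with $J\subset J_0$, $k\ge l$ and $v,e\in Z_l$, put
\[
X_k^J(v,e)=\int_J\partial_eG_k(t,W_k(t)+v)\,dt .
\]
This is linear in $e$. Since $\beta>1/2$, \eqref{tent} and \eqref{smooth} give, for $\|e\|=1$,
\begin{align}
\|X_k^J(v,e)\|&\le C\eta\,2^{-l}2^{k\nu},\label{X1}\\
\|X_k^J(v,e)-X_k^J(v',e)\|&\le C\eta\,2^{-l}2^{k\nu}\big(2^{kH}\|v-v'\|\big)^{1/2}.\label{X2}
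\end{align}

\textbf{Step 3: concentration.}
Fix $J,k,v,e$ as above, with $\|e\|=1$. The difference $X^J_{k+1}-X^J_k$ is the sum of the $2^{k-l}$ terms $X^I_{k+1}-X^I_k$, where $I\in\D_k$ and $I\subset J$. Condition on the Gaussian vectors of levels below $k$. The term indexed by $I$ then depends only on $\xi_I$. It has mean zero by \eqref{tower}, and norm at most $C\eta2^{-k}2^{k\nu}$ by \eqref{X1}. By Theorem \ref{thm:hoeff}, outside an event of probability at most $2e^{-s}$,
\begin{equation}\label{X3}
\|X^J_{k+1}(v,e)-X^J_k(v,e)\|\le C\eta\sqrt s\;2^{k\nu}2^{-(k+l)/2}.
\end{equation}

Let $v$ range over a $2^{-k(H+1)}$-net of the ball of radius $R$ in $Z_l$, and $e$ over a $\frac12$-net of the unit sphere of $Z_l$. As $\dim Z_l\le C2^{l\theta}$, the nets can be chosen to give at most $\exp(C(k+1)2^{l\theta})$ pairs. Take $s=C'(k+1)2^{l\theta}$. If $C'$ is large, the exceptional probabilities, summed over all $k\ge l\ge l_0$, all $J$ and all pairs, total less than $1/2$. Fix an outcome outside these events for which the convergence in Step 1 holds.

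For $v$ in the net, \eqref{X3} extends to all unit vectors $e$ by linearity, at the cost of a factor $2$. By \eqref{X2}, passing from the net to an arbitrary $v$ in the ball adds at most $C\eta2^{-l}2^{k\nu}2^{-k/2}$. Thus, for all $v,e\in Z_l$ with $\|v\|\le R$ and $\|e\|=1$,
\begin{equation}\label{X4}
\|X^J_{k+1}(v,e)-X^J_k(v,e)\|\le C\eta\sqrt{k+1}\;2^{-l}2^{k\nu}2^{(l(1+\theta)-k)/2}.
\end{equation}

\textbf{Step 4: summation.}
Let $k_*=\lceil l(1+\theta)\rceil$. Use \eqref{X1} for $k=k_*$, and \eqref{X4} for $k\ge k_*$. Since $\nu<1/2$,
\[
\sup_{k\ge k_*}\|X_k^J(v,e)\|\le C\eta\sqrt{l+1}\;2^{-l(1-\nu(1+\theta))}\le C\eta\,2^{-l\mu}.
\]
Integration along the segment from $v'$ to $v$ gives, for $k\ge k_*$,
\[
\Big\|\int_J\big[G_k(t,W_k+v)-G_k(t,W_k+v')\big]dt\Big\|\le C\eta\,2^{-l\mu}\|v-v'\| .
\]
Let $k\to\infty$. If $\Lambda$ was chosen so large that $C\eta\le\eps$, we obtain (ii).
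\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pos}]
\textbf{Part 1: the control.}
The difference $z$ of two mild solutions with the same $x_0$ and $u$ satisfies $\|z\|_\infty\le ML_g\|z\|_\infty+MK\|z\|_\infty^\beta$. Hence, whatever the control,
\[
\|z\|_\infty\le R:=1+\Big(\frac{MK}{1-ML_g}\Big)^{1/(1-\beta)} .
\]
Decreasing $\delta$, we may assume that $\delta=2^{-l_0}$. Let $\eps>0$; its value is fixed at the end. Define
\[
\widetilde F(s,x)=|(b^{-1})'(s)|\,F(b^{-1}(s),x)
\]
at the points of $b([0,1])$ where $b^{-1}$ is differentiable, and $\widetilde F=0$ elsewhere. By $(H_5)$, $\widetilde F$ satisfies $(H_3)$ with constant $L_bK$.

Apply Lemma \ref{lem:avg} with $G=\widetilde F$ on each $J_0\in\D_{l_0}$ contained in $[\delta,1]$, and let $\bar w$ be the sum of the resulting paths. Put
\[
\xi=x_0-g(\bar w),\qquad\gamma_0(t)=(1-t/\delta)_+\Psi(t,0)\xi .
\]
Apply the lemma once more on $[0,\delta]$, with $G(t,x)=\widetilde F(t,\gamma_0(t)+x)$, to get a path $w$. Set $\gamma=\gamma_0+w+\bar w$.

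On $[\delta,1]$ we have $\gamma=\bar w$. Therefore $\gamma(0)+g(\gamma)=x_0$ and $\gamma(1)=0$. By Lemma \ref{lem:avg}(i) and the formula in Remark \ref{rem:weak}, there is $f\in L^\infty(0,1;Z)$ with $\gamma(t)=\Psi(t,0)\xi+\int_0^t\Psi(t,s)f(s)\,ds$. So $\gamma$ is a mild solution for the bounded control
\[
u(t)=B^\dagger\big[f(t)-F(t,\gamma(b(t)))\big].
\]
By construction, for $J\in\D_l$, $l\ge l_0$, and $v,v'\in Z_l$ of norm at most $R$,
\begin{equation}\label{avg}
\Big\|\int_J\big[\widetilde F(s,\gamma(s)+v)-\widetilde F(s,\gamma(s)+v')\big]ds\Big\|\le\eps\,2^{-l\mu}\|v-v'\| .
\end{equation}

\textbf{Part 2: uniqueness.}
In this part, constants depend only on $A,\mu,l_0,L_b$ and $L_g$. Let $x$ be any mild solution for this control, and put $z=x-\gamma$ and
\[
h(t)=F(t,x(b(t)))-F(t,\gamma(b(t))),\qquad\tilde h(s)=\widetilde F(s,x(s))-\widetilde F(s,\gamma(s)).
\]
Then $z$ and $h$ are related as in Lemma \ref{lem:conv}. Since $h$ is bounded, $D=\|z\|_\infty+[h]_\mu$ is finite. We have $\int_Ih=\int_{b(I)}\tilde h$ for every interval $I$, so $[h]_\mu\le L_b[\tilde h]_\mu$. Also $\|z(0)\|\le L_g\|z\|_\infty$. As $ML_g<1$, \eqref{conv1} yields
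\begin{equation}\label{D}
D\le C[\tilde h]_\mu .
\end{equation}

Define step functions by $z_l(s)=\Pi E_{2^l}z(i2^{-l})$ for $i2^{-l}\le s<(i+1)2^{-l}$. Their values lie in $Z_l$ and have norm at most $\|z\|_\infty\le R$. On the interval with index $i$, \eqref{conv2} gives
\[
\|\Pi z(s)-z_l(s)\|\le CD\Big(\frac1{i+1}+2^{-l\mu}\Big).
\]
Thus $z_l\to\Pi z$ boundedly on $(0,1)$. The same bound, with a larger $C$, holds for $\|z_{l+1}-z_l\|$ on the interval of $\D_{l+1}$ with index $i$.

Let $J\in\D_m$ with $m\ge l_0$. By $(H_3)$ and dominated convergence,
\begin{align*}
\int_J\tilde h={}&\int_J\big[\widetilde F(s,\gamma+z_m)-\widetilde F(s,\gamma)\big]ds\\
&+\sum_{l\ge m}\ \sum_{I\in\D_{l+1},\,I\subset J}\ \int_I\big[\widetilde F(s,\gamma+z_{l+1})-\widetilde F(s,\gamma+z_l)\big]ds .
\end{align*}
Each integral on the right is of the form \eqref{avg}. The sum of $1/(i+1)$ over $2^{l+1-m}$ distinct indices is at most $l-m+2$. Since $2\mu>1$,
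\[
\Big\|\int_J\tilde h\Big\|\le\eps D2^{-m\mu}+C\eps D\sum_{l\ge m}2^{-l\mu}\big(l-m+2+2^{l-m}2^{-l\mu}\big)\le C\eps D\,2^{-m\mu}.
\]
Up to a null set, any interval is a non-overlapping union of at most $2^{l_0}$ members of $\D_{l_0}$ and at most two members of each $\D_m$, $m>l_0$. Hence $[\tilde h]_\mu\le C\eps D$. With \eqref{D}, this gives $D\le C_1\eps D$, where $C_1$ does not depend on $\eps$ or $\gamma$. Choosing $\eps<1/C_1$ in Part 1 forces $D=0$, that is, $x=\gamma$.
\end{proof}

\begin{remark}
None of $(H_2)$, $(H_4)$, $(H_5)$ can be replaced by its counterpart in \cite{JG}.

(a) \emph{Controllability of the linear part does not replace $(H_2)$.} Let $Z=\R^2$, $Ax=(2x_1-x_2,\,2x_2-x_1)$ and $Bu=(u,0)$. Kalman's condition holds, so the linear system can be driven to zero under any forcing. Let $\chi$ be truncation to $[-1,1]$, take any $\beta\in(0,1)$, and put
\[
F(x)=\big(-\chi(x_2),\ -\chi(x_1)+\chi(x_2)_+^\beta\big).
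\]
Near the origin the system decouples, and $x_2'=-2x_2+(x_2)_+^\beta$. So for $x_0=0$, $g=0$, $b(t)=t$ and any control, there are two solutions whose difference $d$ has $d_1=0$ and $d_2>0$ for small $t>0$. While $d_2>0$ we have $d_1'\ge-2d_1$, hence $d_1\ge0$, hence $d_2'\ge-2d_2$. Thus $d_2(1)>0$.

(b) \emph{Continuity and smallness of $g$ do not replace $(H_4)$.} Let $Z=\R$, $A=0$, $B=1$, $F=0$ and $g(x)=\eps\sin(x(\frac12)/\eps^2)$. Solutions correspond to the roots $\xi=x(\frac12)$ of
\[
\xi+\eps\sin(\xi/\eps^2)=x_0+\int_0^{1/2}u .
\]
For small $\eps$ there are always several roots, and they give different final states. The choice $g(x)=-x(\frac12)$ shows that $L_g=1/M$ is not allowed either, since constants can then be added to any solution.

(c) \emph{Continuity of $b$ does not replace $(H_5)$.} In (b), take instead $g=0$, $b\equiv\frac12$ and $F(x)=-2\eps\sin(x/\eps^2)$. The equation for $\xi$ and the conclusion are the same.
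\end{remark}

\subsection{Non-existence below the exponent one half}

The next theorem does not require $(H_1)$.

\begin{theorem}\label{thm:neg}
Let $\Psi$ be any evolution operator on $Z$, and let $\Pi$ be an orthogonal projection of finite rank $n\ge4$. Let
\[
0<\beta<\frac12-\frac1{n-1},\qquad 0\le t_*<1,\qquad\eps>0 .
\]
There is a continuous $F:[0,1]\times Z\to\Pi Z$, with $\|F\|\le\eps$ and $\|F(t,x)-F(t,x')\|\le\eps\|x-x'\|^\beta$, that has the following property. Let $b(t)=t$, let $B$ be arbitrary, and let $g(x)$ depend only on $x|_{[0,t_*]}$. For every $x_0\in Z$ and $u\in L^1(0,1;U)$, the set
\[
\{\Pi x(1):x\text{ is a mild solution of \eqref{P}}\}
\]
is empty or contains a ball of $\Pi Z$. It is not empty if $g=0$. In particular, no control steers any initial state to zero. If $\Pi$ commutes with $\Psi$, then $F(t,x)=F(t,\Pi x)$.
\end{theorem}

The theorem rests on a statement about ordinary differential equations. A path $w$ has \emph{$p$-variation at most $V$} if $\sum_i|w(s_{i+1})-w(s_i)|^p\le V^p$ for all increasing finite sequences $(s_i)$. Integrable controls correspond to $p=1$, and $C^H$ paths to $p=1/H$.

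\begin{proposition}\label{prop:ode}
Let $n\ge4$, $1\le p<2$, $\eps>0$ and
\[
0<\beta<1-\frac p2-\frac p{n-1}.
\]
There is a continuous field $\Phi:[0,1]\times\R^n\to\R^n$, divergence free in space and zero at $t=0$, with $|\Phi|\le\eps$ and $|\Phi(t,x)-\Phi(t,x')|\le\eps|x-x'|^\beta$, such that the following holds. For \emph{every} continuous $w:[0,1]\to\R^n$ of finite $p$-variation, the final values $y(1)$ of the solutions of
\begin{equation}\label{ode}
y'(t)=\Phi(t,y(t)+w(t))
\end{equation}
with $y(0)=0$ form a set with non-empty interior.
\end{proposition}

The building block is a function that no path of bounded $p$-variation can average out at all positions simultaneously. Its proof is the mean square argument that bounds the discrepancy of Hadamard matrices from below; see \cite{AS}.

\begin{lemma}\label{lem:shear}
Let $d,N\ge1$ be integers, $r>0$, and $I$ a compact interval. Put $m=N^d$ and $\ell=2\sqrt d\,Nr$. There is a continuous $f:I\times\R^d\to[-1,1]$, zero at the endpoints of $I$ and $r^{-1}$-Lipschitz in space, with the following property. Let $v:I\to\R^d$ be continuous with $p$-variation at most $V$, where $(V/r)^p\le m/2$. Then on every closed coordinate cube of side $2\pi\ell$, the function
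\[
\Gamma(\eta)=\int_If(t,\eta+v(t))\,dt
\]
takes all real values of modulus at most $|I|/(8\sqrt m)$.
\end{lemma}

\begin{proof}
List the elements of $\{1,3,\dots,2N-1\}^d$ as $\xi_1,\dots,\xi_m$, so that $|\xi_j|/\ell\le1/r$. Cut $I$ into equal intervals $I_1,\dots,I_m$, and set
\[
f(t,\eta)=\sum_{j=1}^m\phi_{I_j}(t)\cos(\xi_j\cdot\eta/\ell).
\]
Then
\[
\Gamma(\eta)=\sum_{j=1}^m\operatorname{Re}\big(c_je^{\mathrm i\xi_j\cdot\eta/\ell}\big),\qquad c_j=\int_{I_j}\phi_{I_j}(t)\,e^{\mathrm i\xi_j\cdot v(t)/\ell}\,dt .
\]
The set $v(I_j)$ has diameter greater than $r$ for at most $(V/r)^p\le m/2$ indices. For each other index the phase in $c_j$ varies by at most $1$, so $|c_j|\ge\cos(1)\,|I|/(2m)\ge|I|/(4m)$. By orthogonality, the mean of $\Gamma^2$ over a period cube is
\[
\frac12\sum_j|c_j|^2\ge\frac{|I|^2}{64m}.
\]
Thus $\max|\Gamma|\ge|I|/(8\sqrt m)$. All frequencies are odd, so $\Gamma(\eta+\pi\ell e_1)=-\Gamma(\eta)$. Periodicity and the intermediate value theorem finish the proof.
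\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ode}]
A solution will use non-uniqueness at a finer scale to move sideways to a favourable position, follow a shear flow, and then move back.

\textbf{Step 1: parameters.}
Let $d=n-1$. The assumption on $\beta$ allows us to choose $\kappa>0$ with
\[
\kappa p<d,\qquad\kappa(1-\beta)>1+d/2 .
\]
Fix an integer $Q\ge2$ with $Q^{\kappa(1-\beta)-1-d/2}>3n$. For $k\ge0$ put
\begin{gather*}
N_k=Q^k,\qquad r_k=Q^{-\kappa k},\qquad m_k=N_k^d,\qquad\ell_k=2\sqrt d\,N_kr_k,\\
a_k=\frac\eps2\,r_k^\beta,\qquad\rho_k=\frac{a_k(3n)^{-k-1}}{8\sqrt{m_k}} .
\end{gather*}
Then $m_kr_k^p=Q^{(d-\kappa p)k}$, and $\rho_{k+1}/\ell_k$ is a constant multiple of $\big(Q^{\kappa(1-\beta)-1-d/2}/(3n)\big)^k$. Both tend to infinity. So for each $V$ there is $k_0$ such that
\begin{equation}\label{k0}
(V/r_k)^p\le m_k/2\quad\text{and}\quad\pi\ell_k\le\rho_{k+1}\qquad\text{for all }k\ge k_0 .
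\end{equation}

\textbf{Step 2: the field.}
Call $[0,1]$ the block of level $0$. Cut each block of level $k$ into $3n$ equal intervals, grouped into $n$ consecutive triples. In the $j$-th triple, the outer intervals are blocks of level $k+1$. The middle one, $I$, is called a shear interval, and has length $(3n)^{-k-1}$. On it we set
\[
\Phi(t,x)=a_k\,f(t,\hat x_j)\,e_j .
\]
Here $\hat x_j\in\R^d$ is $x$ without its $j$-th coordinate, and $f$ is given by Lemma \ref{lem:shear} for $I,N_k,r_k$. At all other times $\Phi=0$.

Each level has finitely many shear intervals and $a_k\to0$, so $\Phi$ is continuous. It is divergence free and bounded by $\eps$. The H\"older bound follows from $a_k\min\{2,s/r_k\}\le\eps s^\beta$ for $s\ge0$.

\textbf{Step 3: joining two points.}
Let $w$ have $p$-variation at most $V$, and let $k\ge k_0$. We claim that on any block $[s_-,s_+]$ of level $k$, for any $y_\pm\in\R^n$ with $|y_+-y_-|_\infty\le\rho_k$, equation \eqref{ode} has a solution with $y(s_\pm)=y_\pm$.

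Write $y_+-y_-=\sum_j\sigma_je_j$. We assign values at the division points of the block, beginning with $y_-$. Suppose that the value $q$ has been assigned at the start of the $j$-th triple. On its shear interval $I$, a solution of \eqref{ode} has $\hat y_j$ constant, and $y_j$ changes by $a_k\int_If(t,\hat y_j+\hat w_j(t))\,dt$. Since $|\sigma_j|\le\rho_k$, Lemma \ref{lem:shear} and \eqref{k0} give a vector $\eta\perp e_j$ with $|\eta|_\infty\le\pi\ell_k\le\rho_{k+1}$, such that the solution on $I$ starting at $q+\eta$ ends at $q+\eta+\sigma_je_j$. We use this solution on $I$, and assign to the four division points of the triple the values
\[
q,\qquad q+\eta,\qquad q+\eta+\sigma_je_j,\qquad q+\sigma_je_j .
\]
After $n$ triples we arrive at $y_+$. On each of the $2n$ blocks of level $k+1$, the assigned end values differ by at most $\rho_{k+1}$ in the maximum norm. The procedure can therefore be repeated inside each of them.

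Stop at level $l>k$, and interpolate affinely on the remaining $(2n)^{l-k}$ blocks. This gives a function $y^{(l)}$ with $y^{(l)}(s_\pm)=y_\pm$. Since $\rho_l\le\eps(3n)^{-l}$, it is Lipschitz with constant $\sqrt n\,\eps$. It satisfies \eqref{ode} outside a set of measure at most $(2/3)^l$. Hence
\[
\Big|y^{(l)}(t)-y_--\int_{s_-}^t\Phi\big(s,y^{(l)}(s)+w(s)\big)ds\Big|\le(\sqrt n+1)\,\eps\,(2/3)^l .
\]
By the Arzel\`a--Ascoli theorem a subsequence converges uniformly, and its limit proves the claim.

\textbf{Step 4: conclusion.}
The last block of level $k_0$ has the form $[s_-,1]$. By Peano's theorem, \eqref{ode} has a solution on $[0,s_-]$ with $y(0)=0$. By Step 3, it can be continued to any final value with $|y(1)-y(s_-)|_\infty\le\rho_{k_0}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:neg}]
Identify $\Pi Z$ with $\R^n$. As $t\to1$, the restriction of $\Pi\Psi(1,t)$ to $\Pi Z$ tends to the identity. So there is $s_0\in[t_*,1)$ such that, for $t\in[s_0,1]$, this restriction has an inverse $S(t)$, continuous in $t$, with $\|S(t)\|\le2$. Put $S(t)=S(s_0)$ for $t<s_0$.

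By rescaling time, Proposition \ref{prop:ode} holds on $[s_0,1]$. Take its field $\Phi$ for $p=1$, with $\eps/(2M)$ in place of $\eps$, and extend it by zero to $[0,s_0]$. Define
\[
F(t,x)=S(t)\,\Phi\big(t,\Pi\Psi(1,t)x\big).
\]
This function is continuous and satisfies the stated bounds. It depends only on $\Pi x$ if $\Pi$ commutes with $\Psi$.

Suppose first that $g=0$. The path
\[
w(t)=\Pi\Psi(1,0)x_0+\int_0^t\Pi\Psi(1,s)Bu(s)\,ds
\]
is absolutely continuous. For any solution $y$ of \eqref{ode} with $y(0)=0$, set
\[
x(t)=\Psi(t,0)x_0+\int_0^t\Psi(t,s)\big[Bu(s)+S(s)y'(s)\big]ds .
\]
Since $y'=0$ on $[0,s_0]$, we have $\Pi\Psi(1,t)x(t)=w(t)+y(t)$, and so $F(t,x(t))=S(t)y'(t)$. Thus $x$ is a mild solution with $\Pi x(1)=w(1)+y(1)$. By Proposition \ref{prop:ode}, these values cover a ball.

For general $g$, suppose that a mild solution $\bar x$ exists, and apply the same construction with $\bar x(0)$ in place of $x_0$. As $F=0$ on $[0,s_0]$, all the resulting functions agree with $\bar x$ there. They therefore satisfy the same nonlocal condition.
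\end{proof}

\begin{corollary}\label{cor:half}
Assume $(H_1)$ and $(H_2)$, with $\dim Z=\infty$, $g=0$ and $b(t)=t$. Consider bounded nonlinearities that are $\beta$-H\"older in $x$ uniformly in $t$, in either of the following settings:
\begin{itemize}
\item[(a)] all such nonlinearities, when $\dim E_\lambda Z=O(\lambda^\theta)$ for every $\theta>0$;
\item[(b)] those depending on finitely many coordinates in a common orthonormal eigenbasis of the $A(t)$, when such a basis exists.
\end{itemize}
If $1/2<\beta<1$, then \eqref{P} is strongly null controllable for every $F$ in the class. If $0<\beta<1/2$, the class contains an $F$ for which \eqref{P} is weakly null controllable, but no initial state can be steered to zero.
\end{corollary}

\begin{proof}
Since $\beta_\theta\to\beta_0=1/2$ as $\theta\to0$, the first assertion follows from Theorem \ref{thm:pos}. For the second, use Remark \ref{rem:weak} and Theorem \ref{thm:neg} with $n$ large. In case (b), let $\Pi$ project onto $n$ vectors of the common eigenbasis.
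\end{proof}

\subsection{The Osgood condition}

The assumptions of \cite{JG} include compactness of the resolvent, but no bound on the counting function. In that generality, a control cannot improve on the classical uniqueness condition of Osgood \cite{Os}. By a \emph{concave modulus} we mean a continuous, concave, non-decreasing $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$.

\begin{theorem}\label{thm:osg}
For a concave modulus $\omega$, the following are equivalent.
\begin{itemize}
\item[(i)] $\int_0^1dr/\omega(r)=\infty$.
\item[(ii)] System \eqref{P} is strongly null controllable whenever $(H_1)$ and $(H_2)$ hold, $g=0$, $b(t)=t$, and $F$ is bounded and continuous with
\begin{equation}\label{mod}
\|F(t,x)-F(t,x')\|\le\omega(\|x-x'\|).
\end{equation}
\end{itemize}
If (i) fails, there are a time-independent self-adjoint $A\ge1$ with compact inverse and a bounded continuous $F$ satisfying \eqref{mod}, such that for $g=0$, $b(t)=t$, and all $B$, $x_0$ and $u\in L^1(0,1;U)$, there are two mild solutions with different final states.
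\end{theorem}

The counterexample uses a map that recovers a prescribed output from one added basis vector, despite a much larger disturbance. Its Lipschitz constant does not depend on the size of the disturbance. The proof uses the familiar random colouring argument behind the extension property of random graphs \cite{AS}.

\begin{lemma}\label{lem:colour}
For all integers $R\ge1$ and $q\ge2$ there are $N\ge2$ and a $6$-Lipschitz map $\Theta:\R^N\to\R^q$, with $|\Theta|\le1$, that has the following property. For every continuous curve $v$ of length at most $R$ in the ball $\{|x|\le R\}$, and every $j\le q$, there is $i\le N$ such that
\[
\Theta(v(t)+e_i)=e_j\qquad\text{for all }t .
\]
\end{lemma}

\begin{proof}
Let $s=64R^2(8R+1)$ and $N>s$. For a set $S\subset\{1,\dots,N\}$ with $s$ elements, let $Q_S$ consist of the points $a\in\mathbb Z^N$ that are supported in $S$ and satisfy $|a|_\infty\le R$. It has $m=(2R+1)^s$ elements.

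Colour the points of $\mathbb Z^N$ independently and uniformly with the colours $1,\dots,q$. The sets $Q_S+e_i$, $i\notin S$, are pairwise disjoint. So the probability that none of them is entirely of colour $j$ is $(1-q^{-m})^{N-s}$. There are at most $qN^s$ pairs $(S,j)$, and $qN^s(1-q^{-m})^{N-s}<1$ for large $N$. We can therefore fix $N$ and a colouring $c$ such that, for every $(S,j)$, some $Q_S+e_i$ is entirely of colour $j$.

With distances measured in the maximum norm, define
\[
\Theta_j(x)=\min\Big\{1,\big(4\operatorname{dist}_\infty(x,\{c\ne j\})-2\big)_+\Big\}.
\]
Every $x$ is within $1/2$ of a lattice point, so at most one component of $\Theta(x)$ is non-zero. Each component is $4$-Lipschitz. Hence $|\Theta|\le1$, and $\Theta$ is Lipschitz with constant $4\sqrt2<6$. Moreover, $\Theta(x)=e_j$ if all lattice points $a$ with $|a-x|_\infty<3/4$ have colour $j$.

Now let $v$ and $j$ be given. The curve is covered by at most $8R+1$ balls of radius $1/8$ centred on it. Each centre has at most $64R^2$ coordinates of modulus greater than $1/8$. So there is a set $S$ of $s$ indices such that $|v_l(t)|\le1/4$ for all $t$ and all $l\notin S$. Every lattice point $a$ with $|a-v(t)|_\infty<3/4$ then lies in $Q_S$. It remains to choose $i$ such that $Q_S+e_i$ has colour $j$.
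\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:osg}]
Assume (i). Remark \ref{rem:weak} gives a control and a solution that vanishes at $t=1$. The difference $z$ of two solutions satisfies $\|z(t)\|\le M\int_0^t\omega(\|z(s)\|)\,ds$, so $z=0$ by Osgood's lemma. This proves (ii). Now assume that (i) fails.

\textbf{Step 1: the system.}
For $k\ge0$ put
\[
r_k=2^{-k}r_0,\qquad a_k=\frac{\omega(r_k)}{17},\qquad\tau_k=\sum_{l\ge k}\frac{4r_l}{a_l},\qquad I_k=[\tau_{k+1},\tau_k],\qquad\lambda_k=\frac1{\tau_k}.
\]
Since $\sum_lr_l/\omega(r_l)\le2\int_0^{r_0}dr/\omega(r)$, we can choose $r_0>0$ so that $\tau_0\le1$. Then $1\le\lambda_k\to\infty$.

Let $N_0=2$. For $k\ge1$, Lemma \ref{lem:colour} with $R=4^k$ and $q=N_{k-1}$ gives $N_k$ and $\Theta_k:\R^{N_k}\to\R^{N_{k-1}}$. Let $Z$ be the Hilbert sum of the spaces $\R^{N_k}$, $k\ge0$, and write $x^k$ for the components of $x\in Z$. Let $A$ act on the $k$-th summand as multiplication by $\lambda_k$. For $k\ge1$ and $t\in I_k$, set
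\[
F(t,x)=a_k\,\phi_{I_k}(t)\,e^{-\lambda_{k-1}t}\,\Theta_k\big(e^{\lambda_kt}x^k/r_k\big)\in\R^{N_{k-1}}\subset Z ,
\]
and let $F=0$ at all other times. As $a_k\to0$, $F$ is bounded and continuous. On $I_k$ we have $6e^{\lambda_kt}\le6e<17$. By concavity and monotonicity of $\omega$,
\[
\|F(t,x)-F(t,x')\|\le\omega(r_k)\min\{1,\|x-x'\|/r_k\}\le\omega(\|x-x'\|).
\]

\textbf{Step 2: two solutions.}
Given $B$, $x_0$ and $u$, put
\[
w^k(t)=x_0^k+\int_0^te^{\lambda_ks}(Bu(s))^k\,ds ,
\]
and write $e^{\lambda_kt}x^k(t)=w^k(t)+y^k(t)$. In components, the mild equation reads
\begin{equation}\label{chain}
y^{k-1}(t)=a_k\int_0^t\phi_{I_k}(s)\,\Theta_k\Big(\frac{w^k(s)+y^k(s)}{r_k}\Big)ds,\qquad k\ge1 .
\end{equation}
On $I_k$, both the norm and the length of $w^k$ are at most $V=\|x_0\|+e\|Bu\|_{L^1}$. Choose $k_0$ so that $V/r_k\le4^k$ for all $k>k_0$.

Pick $i_{k_0}\in\{1,2\}$. By Lemma \ref{lem:colour}, we can choose $i_k$ successively for $k>k_0$ so that
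\[
\Theta_k\big(w^k(s)/r_k+e_{i_k}\big)=e_{i_{k-1}}\qquad\text{for all }s\in I_k .
\]
For $k\ge k_0$ define
\[
y^k(t)=a_{k+1}\Big(\int_0^t\phi_{I_{k+1}}(s)\,ds\Big)e_{i_k}.
\]
The interval $I_{k+1}$ precedes $I_k$, and $a_{k+1}|I_{k+1}|/2=r_k$. So $y^k=r_ke_{i_k}$ on $[\tau_{k+1},1]$, and \eqref{chain} holds for all $k>k_0$. Define $y^{k_0-1},\dots,y^0$, in this order, by \eqref{chain}.

We have $|y^k|\le r_k$ for every $k$. The resulting function $x$ is therefore continuous with values in $Z$, and it is a mild solution. The two choices of $i_{k_0}$ give values of $x^{k_0}(1)$ that differ by $e^{-\lambda_{k_0}}r_{k_0}(e_1-e_2)\ne0$. This proves the last assertion. Taking $B=I$ shows that (ii) fails.
\end{proof}

\section{Application}\label{sec:app}

We return to the original time variable, and to the heat equation used as an example in \cite{JG}, now with a general nonlinearity $F$ on $Z=U=L^2(0,\pi)$:
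\begin{equation}\label{heat}
\begin{cases}
T_\alpha y=\partial_\xi^2y+p(t)y+u+F\big(t,y(\cdot,b(t))\big),&\xi\in(0,\pi),\ t\in[\zeta,t_2],\\
y(0,t)=y(\pi,t)=0,\\
y(\cdot,\zeta)+\sum_{i=1}^qc_i\,y(\cdot,t_i')=y_0 .
\end{cases}
\end{equation}
Here $0<\zeta<t_1'<\dots<t_q'<t_2$, and $p$ is real and H\"older continuous. The operators $A(t)=-\partial_\xi^2-p(t)$ satisfy $(H_1)$, and $B=I$ satisfies $(H_2)$. For $\varphi_j(\xi)=\sqrt{2/\pi}\sin(j\xi)$,
\[
\Psi(t,s)\varphi_j=\exp\Big(\int_s^t\big(p(\tau)-j^2\big)\tau^{\alpha-1}d\tau\Big)\varphi_j .
\]
So $M$ is the supremum of this factor for $j=1$, and $(H_4)$ holds if $M\sum_i|c_i|<1$.

\begin{corollary}
Assume that $M\sum_i|c_i|<1$. In (i) and (ii), let $b$ be bi-Lipschitz, and let $F$ be measurable in $t$ and globally $\beta$-H\"older on $L^2(0,\pi)$ uniformly in $t$, with $F(\cdot,0)$ bounded.
\begin{itemize}
\item[(i)] If $11/15<\beta<1$, then \eqref{heat} is strongly null controllable.
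\item[(ii)] If $F$ depends on finitely many Fourier coefficients of the state, then $1/2<\beta<1$ suffices.
\item[(iii)] Let $b(t)=t$ and $0<\beta<1/2$. There is a bounded continuous $F$, depending on finitely many Fourier coefficients and with arbitrarily small $\beta$-H\"older norm, such that \eqref{heat} is weakly null controllable but no integrable control steers any $y_0$ to zero.
\end{itemize}
\end{corollary}

\begin{proof}
For (i), apply Theorem \ref{thm:pos} with $\Pi=I$ and $\theta=1/2$, noting that $\beta_{1/2}=11/15$. For (ii), take $\Pi$ of finite rank and $\theta=0$. For (iii), apply Theorem \ref{thm:neg} with $t_*=t_q'$ and with $\Pi$ the projection onto the span of $\varphi_1,\dots,\varphi_n$, $n$ large. Weak null controllability follows from Remark \ref{rem:weak}.
\end{proof}

The same proof applies to the Dirichlet Laplacian on a bounded domain of $\R^d$. There $\theta=d/2$, and $11/15$ is replaced by $1-4/((d+2)(d+4))$. The exponent $1/2$ in (ii) and (iii) is unchanged.

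\begin{remark}
Part (i) covers pointwise nonlinearities $F(t,y)(\xi)=h(t,y(\xi))$ with $h$ uniformly $\beta$-H\"older in its second argument, because $\||y|^\beta\|_{L^2}\le\pi^{(1-\beta)/2}\|y\|_{L^2}^\beta$. For example, take $[\zeta,t_2]=[\frac12,1]$, together with the choices $b(t)=\cos t$ and $p(t)=t^3+t^2+1$ of \cite{JG}. Then $M\le e^{2/3}<2$. So if $\sum_i|c_i|\le\frac12$, system \eqref{heat} with $h(t,y)=K|y|^{3/4}$ is strongly null controllable for every real $K$. The nonlinearity in (iii) is not pointwise, and we make no claim of optimality within the class of pointwise nonlinearities.
\end{remark}

\end{document}
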